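\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\rho}{\varrho}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
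\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}

\title[Solution Paths and Regularity of Adversarial Training]{Solution Paths and Regularity of Adversarial Training\\ in Binary Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how minimizers of the non-parametric adversarial training problem depend on the adversarial budget, and how smooth they are, without assuming that the budget is small. Our first result holds for attacks in any norm and for class densities that are log-Lipschitz perturbations of a common log-concave function. For almost every class prior, the minimizers form an essentially unique path of locally finite length, which starts at the Bayes classifier and is defined for all budgets. The bound on its mean length depends neither on the dimension nor on the norm. Our second result holds for smooth positive densities on $\R^d$ and smooth, uniformly convex norms. For every budget and every minimizer, the robustly classified regions have smooth boundaries outside a closed set of dimension at most $d-5/3$. In the plane this set is locally finite. Singular sets of dimension $d-2$ occur already for Gaussian mixtures.
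\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Adversarial training evaluates a classifier under the worst perturbation of each input within a budget $\eps$ \cite{Madry}. For binary classification with the $0$-$1$ loss and no restriction on the classifier, Bungert, Garc\'ia Trillos and Murray \cite{BGM} showed that this amounts to adding a nonlocal perimeter to the usual risk. They deduced the existence of minimizers and of extremal minimizers, and for Euclidean attacks they constructed one minimizer with a $C^{1,1/3}$ boundary. They left open two basic questions about the binary problem. Can minimizers be followed along a \emph{solution path} as $\eps$ increases from $0$ to infinity? And how regular are minimizers, for the Euclidean distance and for others?

Both questions go back to \cite{GM}, where a curvature equation for the decision boundary and an evolution equation in $\eps$ were derived on the assumption that the boundary is smooth. Much of the later geometric work concerns the limit $\eps\to0$. It includes $\Gamma$-convergence of the perimeter \cite{BS}, a link to mean curvature flow \cite{BLS}, and Hausdorff convergence to the Bayes classifier \cite{MM}, recently with optimal rates \cite{MMS}. Less is known at a fixed budget. Minimizers can jump and can fail to be unique \cite{PJ,Frank}. Moreover, as pointed out in \cite{MMS}, the regularity needed to write down the curvature equation has not been available.

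In this paper we address both questions for arbitrary budgets and in every dimension.

\subsection{Setup}

We equip $\R^d$ with a norm $\|\cdot\|$. Distances, Lipschitz constants and the open balls $B_r(x)$ refer to this norm. We write $|\cdot|$ for a Euclidean norm and for Lebesgue measure. The data distribution $\mu$ on $\R^d\times\{0,1\}$ is given by class probabilities $w_1=w\in(0,1)$ and $w_0=1-w$, and by conditional densities $\rho_0,\rho_1$. We call $w$ the \emph{prior}, and we identify densities with measures. The adversarial training problem is
\begin{equation}\label{eq:problem}
 \inf_{A\subseteq\R^d\text{ Borel}}\ \mathbb{E}_{(x,i)\sim\mu}\Big[\sup_{\tilde x\in B_\eps(x)}|1_A(\tilde x)-i|\Big].
\end{equation}
The \emph{robust regions} of $A$ are the closed sets
\[
 P=\{x: B_\eps(x)\subseteq A\},\qquad Q=\{x: B_\eps(x)\subseteq A^c\}.
\]
The labelled points that withstand every attack form the set $\cR_\eps(A)=(P\times\{1\})\cup(Q\times\{0\})$, and the objective in \eqref{eq:problem} equals $1-\mu(\cR_\eps(A))$. For $\eps=0$ we set $P=A$ and $Q=A^c$, so that the minimizers are the Bayes classifiers.

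If $A$ is a minimizer for some $\eps>0$, then so is every Borel set between $\{\dist(\cdot,P)<\eps\}$ and $\{\dist(\cdot,Q)\ge\eps\}$. For this reason we formulate uniqueness and regularity in terms of $P$ and $Q$.

\begin{definition}[Solution path]
A \emph{solution path} is any family $(A_\eps)_{\eps\ge0}$ in which $A_\eps$ is a minimizer for the budget $\eps$. Its \emph{length} on $[0,\bar\eps]$ is
\[
 \sup\Big\{\sum_{k=1}^N\mu\big(\cR_{\eps_k}(A_{\eps_k})\,\triangle\,\cR_{\eps_{k-1}}(A_{\eps_{k-1}})\big)\ :\ 0\le\eps_0<\dots<\eps_N\le\bar\eps\Big\}.
\]
\end{definition}

The length is the expected number of times that a sample gains or loses its robustness as the budget grows.

\subsection{Main Results and Discussion}

\begin{assumption}\label{ass:path}
The densities have finite first moments, and $\rho_i=e^{\psi_i}\mathfrak m$, where $\mathfrak m:\R^d\to[0,\infty)$ is log-concave and $\psi_0,\psi_1$ are $L$-Lipschitz.
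\end{assumption}

For instance, $\mathfrak m$ may be a constant, a Gaussian, or the indicator of a cube.

\begin{theorem}[Solution paths]\label{thm:path}
Let $d\ge1$, let $\|\cdot\|$ be any norm, and let Assumption~\ref{ass:path} hold. For every $\bar\eps>0$ there is a measurable function $\Lambda:(0,1)\to[0,\infty]$ with
\begin{equation}\label{eq:length}
 \int_0^1\Lambda(w)\de w\le 64\,L\bar\eps+23\sqrt{L\bar\eps}
\end{equation}
such that every solution path for the prior $w$ has length at most $\Lambda(w)$ on $[0,\bar\eps]$.

Moreover, for almost every prior there is a countable subset of $[0,\infty)$ outside of which $\cR_\eps(A_\eps)$ is unique up to $\mu$-null sets and depends continuously on $\eps$ in $L^1(\mu)$.
\end{theorem}

\begin{example}[Data with Gaussian noise]
Take the Euclidean norm. Let $\rho_0,\rho_1$ arise by adding $\mathcal N(0,s^2I)$ noise to two distributions, for example empirical ones, that are supported in a common set of diameter $D$. Assumption~\ref{ass:path} then holds with $L=D/s^2$. For $2\eps\ge D$ and $w\ne\frac12$, Proposition~\ref{prop:levelsets} shows that the robust regions agree, up to null sets, with those of a constant classifier. Hence the mean length of the entire path $0\le\eps<\infty$ is at most $32D^2/s^2+17D/s$, whatever the dimension and the number of data points.
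\end{example}

\begin{remark}[Sharpness]
Let $\rho_0,\rho_1$ be $\mathcal N(\mp a,1)$ on $\R$ with $0<a\le1$, so that $L=a$. For $w=\frac12$, both constant classifiers are optimal for all $\eps\ge a$. Thus a null set of priors has to be excluded. If $0<|\log(w_1/w_0)|\le2a$, the path leads from a threshold in $[-1,1]$ at $\eps=0$ to a constant classifier at $\eps=a$. The left side of \eqref{eq:length} is then at least of order $a=\sqrt{L\bar\eps}$ for $\bar\eps=a$, so the square root cannot be improved.
\end{remark}

We turn to regularity. A closed set is a \emph{smooth domain} near a point if it consists there of a smooth hypersurface together with one of its sides.

\begin{assumption}\label{ass:reg}
The function $G=\frac12\|\cdot\|^2$ is smooth with positive definite Hessian away from the origin. The densities are smooth and positive, and $\sum_{k\in\mathbb Z^d}\|\rho_i\|_{C^1(k+[0,1]^d)}<\infty$.
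\end{assumption}

\begin{theorem}[Regularity]\label{thm:reg}
Let $d\ge2$, $w\in(0,1)$ and $\eps>0$, and let Assumption~\ref{ass:reg} hold. For every minimizer $A$ of \eqref{eq:problem} there is a closed set $\Sigma\subseteq\R^d$ with the following properties.
\begin{enumerate}
\item For $R>0$ and $0<r\le1$, the set $\Sigma\cap B_R(0)$ can be covered by $Cr^{-(d-5/3)}$ balls of radius $r$, where $C$ does not depend on $r$ or $A$. In particular, $\Sigma$ has Hausdorff dimension at most $d-\frac53$. If $d=2$, then $\Sigma\cap B_R(0)$ has at most $C$ points.
\item The robust regions $P$ and $Q$ are smooth domains near each of their boundary points outside $\Sigma$. Each $x\in\partial P\setminus\Sigma$ is at distance $2\eps$ from exactly one point $T(x)\in Q$, and $T$ is a diffeomorphism from $\partial P\setminus\Sigma$ onto $\partial Q\setminus\Sigma$.
\item Near each midpoint $z=\frac12(x+T(x))$, the decision boundary $\partial A$ is a smooth hypersurface. For the Euclidean norm, its outer normal $\mathbf n$ and principal curvatures $\kappa_j$ satisfy $|\kappa_j|<1/\eps$ and
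\begin{equation}\label{eq:EL}
 w_1\rho_1(z-\eps\mathbf n)\prod_{j=1}^{d-1}(1-\eps\kappa_j)=w_0\rho_0(z+\eps\mathbf n)\prod_{j=1}^{d-1}(1+\eps\kappa_j).
\end{equation}
\end{enumerate}
\end{theorem}

Equation \eqref{eq:EL} is the necessary condition of \cite{GM}, now obtained with no hypothesis on the minimizer. Example~\ref{ex:xor} exhibits singular sets of dimension $d-2$. The theorem is therefore sharp in the plane. For $d\ge3$ we do not know whether $d-\frac53$ can be lowered to $d-2$.

Let us describe the proofs. For a fixed convex regularizer, solution paths are controlled by the resolvent identity. The obstacle noted in \cite{BGM} is that here the regularizer changes with $\eps$. We show that a resolvent identity survives if linear interpolation of the data is replaced by displacement interpolation. An $L^1$ contraction principle then bounds the speed of the path.

For Theorem~\ref{thm:reg} we compare $(P,Q)$ with its parallel sets. The first variation shows that $T$ transports weighted surface measure from $\partial P$ to $\partial Q$. The second variation shows that, apart from a set of measure $O(\tau)$, both $x$ and $T(x)$ are touched from the inside by balls of radius $\tau$. An affine blow-up then gives smoothness within distance $c\tau^{3/2}$ of every such point, and a volume count finishes the proof.

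\begin{remark}[Relation to previous results]
That one likelihood ratio describes the optimal robust tests for all priors goes back to Huber and Strassen \cite{HS}. For adversarial training, see \cite{BCM,PJ,FN,Frank}. We include a short proof in the form that we need. Lemma~\ref{lem:contraction} is an analogue of the contraction principle in \cite{JKT}, and Lemma~\ref{lem:interpolation} rests on McCann's displacement convexity \cite{McCann}.

The minimizer constructed in \cite{BGM} is obtained by inserting a surface between two sets, in the spirit of Ilmanen's lemma \cite{Ilmanen}. That method gives no smoothness of $P$ and $Q$. We use the small perturbation theorem of De Philippis and Figalli \cite{DF}, with which they proved that optimal maps for general costs are smooth outside a closed null set. For the quadratic cost, the dimension of that set was recently estimated in \cite{CLLLW}. In our problem the cost is not quadratic, and the two hypersurfaces are unknown and need not be graphs. Our coordinates are the cost-exponential coordinates of \cite{FKM}, and our use of convex sections follows Caffarelli \cite{Caffarelli}. Lemma~\ref{lem:collars} is related to the Steiner formula of \cite{HLW}.
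\end{remark}

\subsection{Outline}
Section~\ref{sec:reform} gives two reformulations of \eqref{eq:problem}. We prove Theorem~\ref{thm:path} in Section~\ref{sec:path} and Theorem~\ref{thm:reg} in Section~\ref{sec:reg}. Section~\ref{sec:conclusions} lists open questions. The appendix contains two lemmas from convex analysis and the statement of the result that we use from \cite{DF}.

\section{Reformulations of Adversarial Training}\label{sec:reform}

From now on we write $\ell=2\eps$.

\subsection{Separated Pairs}

A pair of closed sets $(P,Q)$ is \emph{separated} if $\|x-y\|\ge\ell$ for all $x\in P$ and $y\in Q$.

\begin{lemma}\label{lem:pairs}
For $\eps>0$, the robust regions of a minimizer of \eqref{eq:problem} maximize $w_1\rho_1(P)+w_0\rho_0(Q)$ among separated pairs.
\end{lemma}

\begin{proof}
The robust regions of any set are separated, because $B_\eps(x)$ and $B_\eps(y)$ are disjoint for $x\in P$ and $y\in Q$. Conversely, if $(P,Q)$ is separated, then the robust regions of $\{\dist(\cdot,P)<\eps\}$ contain $P$ and $Q$.
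\end{proof}

\subsection{An Entropy Minimization Problem}

Let Assumption~\ref{ass:path} hold. For probability measures, $W_\infty(\nu,\omega)\le\ell$ means that $\nu$ and $\omega$ have a coupling concentrated on $\{\|x-y\|\le\ell\}$. We call such a coupling \emph{admissible}. With $\KL$ denoting relative entropy, we define
\begin{equation}\label{eq:J}
 J_\ell(\omega)=\operatorname{argmin}\{\KL(\nu\,|\,\rho_1): W_\infty(\nu,\omega)\le\ell\}.
\end{equation}
The constraint set is convex and weakly compact, and the entropy is strictly convex and lower semicontinuous. So $J_\ell(\omega)$ exists and is unique whenever some competitor has finite entropy. This is the case for $\omega=\rho_0$, and we write
\[
 \nu_\ell=J_\ell(\rho_0)=g_\ell\,\rho_1 .
\]
Densities with respect to $\rho_1$ are set equal to $+\infty$ on $\{\rho_1=0\}$. For $\ell>0$ and a Borel function $f:\R^d\to[0,\infty]$, let $\check f(y)$ be the essential infimum of $f$ over $B_\ell(y)$ with respect to Lebesgue measure. The function $\check f$ is upper semicontinuous.

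\begin{lemma}\label{lem:optimality}
Let $\ell>0$ and $J_\ell(\omega)=g\rho_1$, and let $\gamma$ be an admissible coupling of $g\rho_1$ and $\omega$. For every Borel function $f\ge0$ we have $f(x)\ge\check f(y)$ for $\gamma$-a.e.\ $(x,y)$, with equality if $f=g$.
\end{lemma}

\begin{proof}
Almost every $x$ is a point of approximate continuity of $f$, and $B_\ell(y)$ has positive density at every point of its closure. This gives the inequality.

Suppose that $g(x)>\check g(y)$ with positive probability. Then there are numbers $a'<a$, a ball $B$, and a set $S$ with $\gamma(S)>0$, such that $F=B\cap\{g<a'\}$ has positive measure, while $g(x)>a$ and $B\subseteq B_\ell(y)$ for $(x,y)\in S$. Take a fraction $t$ of the mass of $\gamma$ on $S$, keep its $y$-coordinate, and redistribute its $x$-coordinate proportionally to $\rho_1|_F$. The new coupling is admissible. For small $t$, the new density stays above $\frac12(a+a')$ where it was decreased, and below this value where it was increased. The entropy has strictly decreased, which is a contradiction.
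\end{proof}

\begin{proposition}\label{prop:levelsets}
Let $\eps\ge0$ and $\kappa=w_1/w_0$. For every minimizer of \eqref{eq:problem}, up to $\rho_1$-null sets,
\[
 \{g_\ell<\kappa\}\subseteq P\subseteq\{g_\ell\le\kappa\}.
\]
\end{proposition}

\begin{proof}
For $\eps=0$ we have $g_0=\rho_0/\rho_1$, and this is the usual description of Bayes classifiers. Let $\eps>0$ and $g=g_\ell$. If $(P,Q)$ is separated, then $f=1_{P^c}$ satisfies $\check f=1$ on $Q$. Lemma~\ref{lem:optimality} gives $\rho_0(Q)\le1-\nu_\ell(P)$. Therefore
\[
 \kappa\rho_1(P)+\rho_0(Q)\le1+\int_P(\kappa-g)\de\rho_1\le1+\int(\kappa-g)_+\de\rho_1 .
\]
The upper bound is attained. Indeed, let $P_*$ be the support of Lebesgue measure restricted to $\{g<\kappa\}$, and let $Q_*=\{\check g\ge\kappa\}$. This pair is separated, $\rho_1(P_*)\ge\rho_1(g<\kappa)$, and $\rho_0(Q_*)=\nu_\ell(g\ge\kappa)$ by Lemma~\ref{lem:optimality}. By Lemma~\ref{lem:pairs}, both inequalities are equalities for the robust regions of a minimizer, and the claim follows.
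\end{proof}

\section{Solution Paths}\label{sec:path}

Assumption~\ref{ass:path} holds throughout this section. We write $\dTV(\nu,\nu')=\sup_D(\nu(D)-\nu'(D))$.

\subsection{Contraction and Interpolation}

\begin{lemma}\label{lem:contraction}
If $\ell>0$ and $J_\ell(\omega)$, $J_\ell(\omega')$ are defined, then $\dTV(J_\ell(\omega),J_\ell(\omega'))\le\dTV(\omega,\omega')$.
\end{lemma}

\begin{proof}
Write $\nu=J_\ell(\omega)=f\rho_1$ and $\nu'=J_\ell(\omega')=g\rho_1$, with admissible couplings $\gamma$ and $\gamma'$. Let $D=\{f>g\}$ and $D'=\{\check f>\check g\}$. We apply Lemma~\ref{lem:optimality} to both couplings. For $\gamma$-a.e.\ $(x,y)$ with $x\in D$,
\[
 \check f(y)=f(x)>g(x)\ge\check g(y),
\]
so $\nu(D)\le\omega(D')$. For $\gamma'$-a.e.\ $(x,y)$ with $y\in D'$,
\[
 f(x)\ge\check f(y)>\check g(y)=g(x),
\]
so $\omega'(D')\le\nu'(D)$. Hence $\dTV(\nu,\nu')=\nu(D)-\nu'(D)\le\omega(D')-\omega'(D')$.
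\end{proof}

\begin{lemma}\label{lem:interpolation}
Let $\nu\ll\rho_0$ satisfy $W_\infty(\nu,\rho_0)\le\ell$, and let $0<s<1$. There is a probability measure $\omega$ with $W_\infty(\nu,\omega)\le s\ell$, $W_\infty(\omega,\rho_0)\le(1-s)\ell$, and
\[
 \dTV(\omega,\rho_0)\le(1-s)\Big(\int\log_+\frac{\nu}{\rho_0}\de\nu+2L\ell\Big).
\]
\end{lemma}

\begin{proof}
Choose a smooth convex function $\chi\ge0$ that vanishes exactly on $\{\|z\|\le\ell\}$. One may take $\chi(z)=\sum_j2^{-j}\vartheta(a_j\cdot z-\ell)$, where the $a_j$ are dense in the dual unit sphere, and $\vartheta$ is smooth, convex, zero exactly on $(-\infty,0]$ and affine on $[1,\infty)$.

Restrict an admissible coupling of $\nu$ and $\rho_0$ to $\{|x|\le k\}$, and let $\nu^k\le\nu$ and $\rho^k\le\rho_0$ be the marginals. Let $\gamma^k$ be their optimal coupling for the smooth, uniformly convex cost $|y-x|^2+k\chi(y-x)$. It is induced by an essentially injective map $S$, whose approximate differential exists a.e.\ and is diagonalizable with non-negative eigenvalues \cite[Section~6.2]{AGS}. The map $S_s=(1-s)\mathrm{id}+sS$ is essentially injective as well: otherwise, by strict convexity, exchanging two targets would lower the cost. Let $\omega^k=(S_s)_\sharp\nu^k$. Since $\det DS_s\ge(\det DS)^s$, the change of variables formula gives
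\[
 \omega^k(z)\le\nu(x)^{1-s}\rho_0(y)^s\qquad\text{for $\nu^k$-a.e.\ $x$, where } y=S(x),\ z=S_s(x).
\]
By Assumption~\ref{ass:path}, $\rho_0(z)\ge\rho_0(x)^{1-s}\rho_0(y)^se^{-2Ls(1-s)\|x-y\|}$. Using $(1-1/t)_+\le\log_+t$, we obtain
\[
 \int(\omega^k-\rho_0)_+\de z\le\int\log_+\frac{\omega^k}{\rho_0}\de\omega^k\le(1-s)\Big(\int\log_+\frac{\nu}{\rho_0}\de\nu+2L\int\|x-y\|\de\gamma^k\Big).
\]
The optimal costs are bounded in $k$. So a subsequence of $\gamma^k$ converges weakly to an admissible coupling $\gamma$ of $\nu$ and $\rho_0$, and along it $\limsup_k\int\|x-y\|\de\gamma^k\le\ell$. The corresponding $\omega^k$ converge weakly to the law $\omega$ of $(1-s)x+sy$ under $\gamma$. The left side of the last display is weakly lower semicontinuous, so $\omega$ has the required properties.
\end{proof}

\subsection{Length of the Path}

\begin{proposition}\label{prop:speed}
For $0\le\ell<\ell'$ we have
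\[
 \|g_{\ell'}-g_\ell\|_{L^1(\rho_1)}\le(\ell'-\ell)\big(8L+2\sqrt{L/\ell'}\big).
\]
\end{proposition}

\begin{proof}
Since $\rho_0$ competes in \eqref{eq:J}, we have $\KL(\nu_{\ell'}|\rho_1)\le\int(\psi_0-\psi_1)\de\rho_0$. Hence
\[
 \KL(\nu_{\ell'}|\rho_0)=\KL(\nu_{\ell'}|\rho_1)+\int(\psi_1-\psi_0)\de\nu_{\ell'}\le\int(\psi_1-\psi_0)\de(\nu_{\ell'}-\rho_0)\le2L\ell'.
\]
Pinsker's inequality gives $\dTV(\nu_{\ell'},\rho_0)\le\sqrt{L\ell'}$, which settles the case $\ell=0$. It also gives
\[
 \int\log_+\frac{\nu_{\ell'}}{\rho_0}\de\nu_{\ell'}\le\KL(\nu_{\ell'}|\rho_0)+\int(\rho_0-\nu_{\ell'})_+\de x\le2L\ell'+\sqrt{L\ell'}.
\]
Now let $\ell>0$. Apply Lemma~\ref{lem:interpolation} to $\nu_{\ell'}$, with radius $\ell'$ and $s=\ell/\ell'$. The $W_\infty$-ball of radius $\ell$ around $\omega$ contains $\nu_{\ell'}$, and it lies in the ball of radius $\ell'$ around $\rho_0$. This proves the resolvent identity
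\[
 J_{\ell'}(\rho_0)=J_\ell(\omega).
\]
By Lemma~\ref{lem:contraction},
\[
 \|g_{\ell'}-g_\ell\|_{L^1(\rho_1)}=2\dTV(J_\ell(\omega),J_\ell(\rho_0))\le2\dTV(\omega,\rho_0)\le2\,\frac{\ell'-\ell}{\ell'}\big(4L\ell'+\sqrt{L\ell'}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Let $\bar\ell=2\bar\eps$, and divide $[0,\bar\ell]$ into $m$ closed intervals $I$ of equal length. Let $g_I^-$ and $g_I^+$ be the infimum and supremum of $g_\ell$ over a countable dense subset of $I$. Proposition~\ref{prop:speed} shows that $g_I^-\le g_\ell\le g_I^+$ holds $\rho_1$-a.e.\ for each $\ell\in I$. Together with monotone convergence, it also gives
\[
 \int(g_I^+-g_I^-)\de\rho_1\le\int_I\big(8L+2\sqrt{L/t}\big)\de t .
\]
For $\kappa>0$ define
\[
 \Lambda_1(\kappa)=\liminf_{m\to\infty}\sum_I\rho_1(g_I^-\le\kappa\le g_I^+).
\]
By the theorems of Fatou and Fubini, $\int_0^\infty\Lambda_1\de\kappa\le8L\bar\ell+4\sqrt{L\bar\ell}$.

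Consider any solution path for the prior $w$, with robust regions $P_\ell,Q_\ell$. Let $\kappa=w_1/w_0$, and let $\ell_0<\dots<\ell_N$ lie in $[0,\bar\ell]$. By Proposition~\ref{prop:levelsets}, for $\rho_1$-a.e.\ $x\in P_{\ell_k}\triangle P_{\ell_{k-1}}$ the number $\kappa$ lies between $g_{\ell_{k-1}}(x)$ and $g_{\ell_k}(x)$. The intervals $[g_I^-(x),g_I^+(x)]$ intersect for adjacent $I$. So $\kappa\in[g_I^-(x),g_I^+(x)]$ for some $I$ that meets $[\ell_{k-1},\ell_k]$. For large $m$, each $I$ contains at most one of the points $\ell_k$. Consequently,
\begin{equation}\label{eq:sums}
 \sum_{k=1}^N\rho_1(P_{\ell_k}\triangle P_{\ell_{k-1}})\le2\Lambda_1(\kappa),\qquad\sum_{k=0}^N\rho_1(g_{\ell_k}=\kappa)\le\Lambda_1(\kappa).
\end{equation}
Exchanging the classes gives a function $\Lambda_0$ that controls the sets $Q_\ell$ in the same way. The length of the path is then at most
\[
 \Lambda(w)=2\Lambda_1(w_1/w_0)+2\Lambda_0(w_0/w_1).
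\]
Both ratios have $w$-derivative of modulus at least one. Thus $\int_0^1\Lambda\le4\big(8L\bar\ell+4\sqrt{L\bar\ell}\big)$, which gives \eqref{eq:length}.

For almost every $w$, the number $\Lambda(w)$ is finite for all integers $\bar\eps$. By Proposition~\ref{prop:levelsets} and the second bound in \eqref{eq:sums}, the $L^1(\mu)$-diameters of the sets of solutions are then summable over the budgets in any bounded interval. In particular, only countably many are non-zero. A fixed solution path has locally finite length, and hence countably many discontinuities. By the summability, every solution path is continuous outside the union of these two countable sets.
\end{proof}

\section{Regularity}\label{sec:reg}

Assumption~\ref{ass:reg} holds throughout this section. We rescale so that $\ell=1$, and we write $n=d-1$ and $f_i=w_i\rho_i$. By homogeneity, $G$ is uniformly convex on $\R^d$ and has a Lipschitz gradient. Constants $c,C>0$ never depend on the minimizer.

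Let $P,Q$ be the robust regions of a minimizer. Put $\tilde Q=\{\dist(\cdot,P)\ge1\}$ and $\tilde P=\{\dist(\cdot,\tilde Q)\ge1\}$. This pair is separated and contains $(P,Q)$, so by Lemma~\ref{lem:pairs} it differs from $(P,Q)$ by null sets. Since $P$ is closed, it contains the interior of $\tilde P$. Thus $\partial P\subseteq\partial\tilde P$, and $P=\tilde P$ wherever $\tilde P$ is a smooth domain. The same holds for $Q$. It therefore suffices to study optimal pairs with
\begin{equation}\label{eq:saturated}
 P=\{\dist(\cdot,Q)\ge1\},\qquad Q=\{\dist(\cdot,P)\ge1\},
\end{equation}
and we may assume that both sets are non-empty. All definitions and statements below have counterparts in which $P$ and $Q$ are exchanged.

\subsection{First and Second Variation}

Points $x\in P$ and $y\in Q$ are \emph{partners} if $\|x-y\|=1$. By \eqref{eq:saturated}, the points that have a partner are exactly the boundary points. The \emph{depth} of $x\in\partial P$ is
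\[
 \theta(x)=\sup\{t\ge0:\dist(x-t(y-x),Q)=1+t\ \text{ for some partner } y\}.
\]
By \eqref{eq:saturated} and the strict convexity of the norm, $\theta(x)\ge t>0$ if and only if $P$ contains a ball of radius $t$ with $x$ on its boundary.

Suppose that $\theta(x)\ge\tau$ with $0<\tau\le1$, let $y$ be the corresponding partner, and let $y'\in Q$. Uniform convexity gives
\[
 \frac12\le G\Big(\frac{(y'-x)+\tau(y-x)}{1+\tau}\Big)\le\frac{G(y'-x)+\tau/2}{1+\tau}-c\tau|y'-y|^2 ,
\]
and therefore
\begin{equation}\label{eq:growth}
 G(y'-x)-\tfrac12\ge c\tau|y'-y|^2\qquad\text{for all } y'\in Q.
\end{equation}
In particular, each point of $S_P=\{x\in\partial P:\theta(x)>0\}$ has a unique partner $T(x)$. We set $e(x)=T(x)-x$. For $F\subseteq S_P$ we define the outer and inner collars
\[
 F_t^+=\{x+se(x):x\in F,\ 0<s<t\},\qquad F_t^-=\{x-se(x):x\in F,\ 0<s\le\min(t,\theta(x))\}.
\]
Let $\mathbf n(x)$ be the Euclidean unit vector in the direction of $\nabla G(e(x))$, and let
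\[
 \mathfrak s_P=(e\cdot\mathbf n)\,\mathcal H^n|_{S_P},\qquad\sigma_P=f_1\mathfrak s_P .
\]

\begin{lemma}\label{lem:collars}
The set $S_P$ is countably $n$-rectifiable with normal $\mathbf n$, and $\sigma_P(S_P)\le C$. For Borel sets $F\subseteq S_P$ and $0<t\le1$,
\[
 \int_{F_t^+}f_1\ge t\,\sigma_P(F)-Ct^2,\qquad\int_{F_t^-}f_1\le\int_F\min(t,\theta)\de\sigma_P+Ct^2 .
\]
\end{lemma}

\begin{proof}
For $0<\tau\le1$ the set $S^\tau=\{x\in\partial P:\theta(x)\ge\tau\}$ is closed. If $x,x'\in S^\tau$ have partners $y,y'$, then \eqref{eq:growth} gives
\begin{equation}\label{eq:cross}
 c\tau|y'-y|^2\le G(y'-x)+G(y-x')-G(y-x)-G(y'-x')\le C|x'-x||y'-y|.
\end{equation}
So $T$ is Lipschitz on $S^\tau$. The set $\partial P$ avoids the balls $B_1(y)$ and $B_\tau(x-\tau e(x))$, which touch at $x$ with common normal $\mathbf n(x)$. Hence $S^\tau$ is locally contained in a Lipschitz graph, with tangent plane $\mathbf n^\perp$ at almost every point of $S^\tau$. Since $\|e\|=1$, the tangential differential $DT$ maps this plane to itself. The map $(x,t)\mapsto x+te(x)$ therefore has Jacobian
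\[
 j(x,t)=|\det((1-t)I+tDT(x))|
\]
with respect to $\mathfrak s_P\otimes\mathrm dt$.

For $0\le s\le\tau$, the point $y$ is a nearest point of $Q$ to $x-se(x)$. So the middle term in \eqref{eq:cross} remains non-negative when $x,x'$ are replaced by $x-se(x)$ and $x'-se(x')$. Letting $x'\to x$, we find at almost every $x\in S^\tau$ that
\[
 \big\langle DT\xi,\ ((1+s)I-sDT)\xi\big\rangle\ge0\qquad\text{for all tangent vectors }\xi,
\]
in the inner product $D^2G(e(x))$. In the associated norm, it follows that $(1+s)I-sDT$ multiplies lengths by at most $1+s$. The case $s=0$ shows that $(1-t)I+tDT$ multiplies lengths by at least $1-t$. Thus, almost everywhere,
\begin{equation}\label{eq:jacobian}
 j(x,t)\ge(1-t)^n\quad(0<t<1),\qquad j(x,-s)\le(1+s)^n\quad(0<s\le\min(1,\theta(x))).
\end{equation}
For $0<t<1$, the only nearest point of $P$ to $x+te(x)$ is $x$, so the outer collars are parametrized injectively. The area formula and \eqref{eq:jacobian} now show that $\mathfrak s_P$ is uniformly bounded on unit balls. By Assumption~\ref{ass:reg}, $\int\|f_1\|_{C^1(B_1(x))}\de\mathfrak s_P(x)\le C$. The collar estimates follow from this bound, \eqref{eq:jacobian} and the area formula.
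\end{proof}

\begin{proposition}\label{prop:variation}
We have $T_\sharp\sigma_P=\sigma_Q$. If $m$ denotes the common total mass, then for $0<t\le1$,
\[
 \sigma_P(\theta<t)+\sigma_Q(\theta<t)\le Ct,\qquad\int_{\{0<\dist(\cdot,P)\le t\}}f_1\le mt+Ct^2 .
\]
\end{proposition}

\begin{proof}
Let $F\subseteq P$ be closed. Add $\{\dist(\cdot,F)\le t\}$ to $P$, and remove $\{\dist(\cdot,F)<1+t\}$ from $Q$. The new pair is separated, so
\begin{equation}\label{eq:competitor}
 \int_{\{\dist(\cdot,F)\le t\}\setminus P}f_1\le\int_{Q\cap\{\dist(\cdot,F)<1+t\}}f_0 .
\end{equation}
The set $\{\dist(\cdot,P)=1\}$ has no density points and is therefore null. If $1<\dist(z,P)<1+t$, a shortest segment from $z$ to $P$ crosses $\partial Q$ at a point of depth at least $\dist(z,P)-1$. So up to a null set, the domain on the right of \eqref{eq:competitor} lies in the inner collar $(S_Q)_t^-$. With $F=P$, Lemma~\ref{lem:collars} gives
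\[
 t\,\sigma_P(S_P)-Ct^2\le\int_{\{0<\dist(\cdot,P)\le t\}}f_1\le\int\min(t,\theta)\de\sigma_Q+Ct^2 .
\]
Dividing by $t$ and letting $t\to0$ shows that $\sigma_P(S_P)\le\sigma_Q(S_Q)$. By symmetry the two masses are equal. The same display now yields the volume bound, and also
\[
 \int(t-\theta)_+\de\sigma_Q\le Ct^2 .
\]
This implies $\sigma_Q(\theta<t/2)\le Ct$, and the bound on the depth follows.

Finally, let $F\subseteq S_P$ be compact. Then $T(F)$ is compact, and the domain on the right of \eqref{eq:competitor} shrinks to $T(F)$ as $t\to0$. For any open set $O\supseteq T(F)$ and small $t$, this domain lies in $(S_Q\cap O)_t^-$ up to a null set. Hence $\sigma_P(F)\le\sigma_Q(O)$, and so $\sigma_P(F)\le\sigma_Q(T(F))$. By inner regularity, $T_\sharp\sigma_P\le\sigma_Q$. Since the masses agree, so do the measures.
\end{proof}

\subsection{The Local Transport Problem}

Fix partners $x_0\in B_R(0)$ and $y_0$, both of depth at least $\tau\in(0,1]$, and put $e_0=y_0-x_0$. Constants may now depend on $R$, but not on $\tau$ or on the pair. In this subsection and the next we use the inner product $D^2G(e_0)$, which is uniformly equivalent to the standard one. By homogeneity, $|e_0|=1$ and $\nabla G(e_0)=e_0$. We identify $e_0^\perp$ with $\R^n$, write $\Pi$ for the orthogonal projection onto it, and write $D_r$ for its ball of radius $r$ around the origin. Near $e_0$, the unit sphere of $\|\cdot\|$ is a graph $\{z+\phi(z)e_0:z\in\R^n\}$, where $\phi(z)=1-\frac12|z|^2+O(|z|^3)$.

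Let $\cU$ and $\cV$ be closed balls of a small fixed radius around $x_0$ and $y_0$. We define smooth coordinates $(q,u)$ on $\cU$ and $(p,v)$ on $\cV$ by
\begin{align*}
 y_0-x&=-\sx+(\phi(-\sx)+u)e_0,& q&=\nabla\phi(-\sx),\\
 y-x_0&=\sy+(\phi(\sy)+v)e_0,& p&=-\nabla\phi(\sy),
\end{align*}
where $\sx,\sy\in\R^n$. We write $X(q,u)$ for the point with coordinates $(q,u)$. On $\cU\times\cV$, the sign of $\|y-x\|-1$ is that of $u+v-b(q,p)$, where
\[
 b(q,p)=\phi(\sy-\sx)-\phi(\sy)-\phi(-\sx)+1 .
\]
The smooth function $b-q\cdot p$ vanishes together with its gradient on $\{q=0\}$ and on $\{p=0\}$. Hence
\begin{equation}\label{eq:quartic}
 |b(q,p)-q\cdot p|\le C|q|^2|p|^2 .
\end{equation}
Distant parts of $P$ and $Q$ also act as constraints. To take them into account, we set for $x\notin\cU$ and $y\notin\cV$
\[
 u=G(y_0-x)-\tfrac12,\quad q=-\Pi\nabla G(y_0-x),\qquad v=G(y-x_0)-\tfrac12,\quad p=\Pi\nabla G(y-x_0).
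\]
On $\cU$ the functions $u$ and $G(y_0-\cdot)-\frac12$ are comparable. So \eqref{eq:growth} gives, for all $x\in P$ and $y\in Q$,
\begin{equation}\label{eq:coercive}
 u\ge c\tau|x-x_0|^2,\quad|q|\le C|x-x_0|,\qquad v\ge c\tau|y-y_0|^2,\quad|p|\le C|y-y_0| .
\end{equation}
Define $E(x,y)$ by requiring that $u+v-q\cdot p+E$ equals $u+v-b$ on $\cU\times\cV$, and equals $G(y-x)-\frac12$ elsewhere. This expression always has the sign of $\|y-x\|-1$. We claim that
\begin{equation}\label{eq:error}
 |E|\le C\big(|u|+|x-x_0|^2\big)\big(|v|+|y-y_0|^2\big)\qquad\text{on }\R^d\times\R^d .
\end{equation}
On $\cU\times\cV$ this follows from \eqref{eq:quartic}. For $x\in\cU$ and $y\notin\cV$, expand $G(y-x)$ to first order around $x=x_0$, and use $x-x_0=q+O(|u|+|x-x_0|^2)$ and $|y-y_0|\ge c$. The case $x\notin\cU$, $y\in\cV$ is symmetric. In the remaining case every term is $O(|x-x_0|^2|y-y_0|^2)$.

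Next, we define the semiconvex Lipschitz functions
\[
 \bar u(q)=\max_{y\in Q\cap\cV}\{b(q,p(y))-v(y)\},\qquad\bar v(p)=\max_{x\in P\cap\cU}\{b(q(x),p)-u(x)\}.
\]
They are non-negative and vanish at the origin. Partners in $\cU\times\cV$ lie on the graphs $u=\bar u(q)$ and $v=\bar v(p)$, and we also call their coordinates $q$ and $p$ partners. We say that $q$ is \emph{free} if $X(q,\bar u(q))$ lies in the interior of $\cU$ and has distance greater than $1$ from $Q\setminus\cV$. Near such a point, \eqref{eq:saturated} gives $P=\{u\ge\bar u(q)\}$, and all partners lie in $\cV$. Finally, let
\[
 f_P(q)=f_1\big(X(q,\bar u(q))\big)\,\Big|\det\frac{\partial\sx}{\partial q}\Big| ,
\]
and define $f_Q(p)$ in the same way. These functions are uniformly Lipschitz and lie between $c$ and $C$.

\begin{lemma}\label{lem:plan}
There is a measure $\pi$, concentrated on pairs of partners $(q,p)$, whose marginals are at most $f_P\de q$ and $f_Q\de p$, with equality on the sets of free points.
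\end{lemma}

\begin{proof}
Restrict the coupling $(\mathrm{id},T)_\sharp\sigma_P$ of $\sigma_P$ and $\sigma_Q$ to $\cU\times\cV$. At almost every pair $(x,y)$, both graphs have the normal direction $\nabla G(y-x)$. Projection along $e_0$ therefore turns $\mathfrak s_P$ into $J\de\sx$ and $\mathfrak s_Q$ into $J\de\sy$, with the same factor $J$, a constant multiple of $1/(\nabla G(y-x)\cdot e_0)$. Divide the restricted coupling by $J$, and let $\pi$ be its image in the coordinates $(q,p)$. This gives the upper bounds on the marginals.

At almost every free $q$ the function $\bar u$ is twice differentiable. Then $P$ has an interior touching ball at $X(q,\bar u(q))$, so this point belongs to $S_P$, and its partner lies in $\cV$. This gives equality for the first marginal. The second is treated in the same way.
\end{proof}

\subsection{Smoothness near Partners of Positive Depth}

We call $x\in\partial P$ \emph{regular} if $P$ is a smooth domain near $x$ and $Q$ is a smooth domain near a partner of $x$. The partner of such a point is determined by the normal and depends smoothly on $x$. So the regular points are relatively open in $\partial P$ and $\partial Q$, and the two partner maps are mutually inverse diffeomorphisms between them. Let $\Sigma_P$ and $\Sigma_Q$ be the closed sets of remaining boundary points.

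\begin{proposition}\label{prop:radius}
If the partners $x_0\in B_R(0)$ and $y_0$ both have depth at least $\tau\in(0,1]$, then $\dist(x_0,\Sigma_P)\ge c\tau^{3/2}$. If $d=2$, then $\dist(x_0,\Sigma_P)\ge c\tau$.
\end{proposition}

\begin{proof}
Suppose not. Then there is a sequence of optimal pairs, partners and numbers $\tau$ for which the distance is at most $\eta\tau^{3/2}$ (at most $\eta\tau$ if $d=2$), where $\eta\to0$. We omit the index of the sequence, and all statements refer to small $\eta$. Put
\[
 h=\eta\tau^2,\qquad r_+=\sqrt{\eta\tau},\qquad r_-=h/r_+=\sqrt{\eta\tau^3}.
\]
By \eqref{eq:coercive} and \eqref{eq:error}, we have $|E|\le C\eta uv/h$ on $P\times Q$. Thus
\begin{equation}\label{eq:young}
 q\cdot p\le u+v+C\eta\frac{uv}h\ \ \text{on } P\times Q,\qquad q\cdot p\ge u+v-C\eta\frac{uv}h\ \ \text{for partners}.
\end{equation}

\textbf{Step 1: A criterion for free points.} For every $N\ge1$ there is a constant $C_N$ with the following property. If $|q|\le Nr_+$, $0\le a\le Nh$, and
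\begin{equation}\label{eq:free}
 q\cdot p(y)\le a+(1-C_N\eta)v(y)\qquad\text{for all } y\in Q,
\end{equation}
then $q$ is free and $\bar u(q)\le a$.

Indeed, the points $x=X(q,a')$ with $0\le a'\le a$ lie in the interior of $\cU$. By \eqref{eq:coercive} and \eqref{eq:error}, they satisfy $|E(x,y)|\le C_N'\eta v(y)$ for all $y\in Q$. For $y\in Q\cap\cV$ and $C_N\ge C_N'$, this gives $b(q,p(y))-v(y)\le a$, so $\bar u(q)\le a$. For $y\in Q\setminus\cV$ we have $v(y)\ge c\tau$, so $a\le C_N'\eta v(y)$ after enlarging $C_N'$. Taking $a'=\bar u(q)$ and $C_N=2C_N'+1$, we obtain $G(y-x)-\frac12\ge\eta v(y)\ge c\eta\tau$. Hence $q$ is free.

\textbf{Step 2: Affine normalization.} Consider the convex bodies
\begin{align*}
 K&=\{q:|q|\le r_+,\ q\cdot p(y)\le h+v(y)\text{ for all }y\in Q\},\\
 K'&=\{p:|p|\le r_+,\ q(x)\cdot p\le h+u(x)\text{ for all }x\in P\}.
\end{align*}
The polar $K^\circ$ is the closed convex hull of $D_{1/r_+}$ and the vectors $p(y)/(h+v(y))$. By \eqref{eq:coercive} it lies in $D_{C/r_-}$, and so does $K'^\circ$. By \eqref{eq:young},
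\[
 \frac{q(x)}{h+u(x)}\cdot\frac{p(y)}{h+v(y)}\le\frac1h\qquad\text{on } P\times Q.
\]
Since $r_+r_-=h$, all inner products between $K^\circ$ and $K'^\circ$ are at most $C/h$. This means that
\begin{equation}\label{eq:polars}
 hK^\circ\subseteq CK',\qquad hK'^\circ\subseteq CK .
\end{equation}

By Step 1, every $q\in\frac12K$ is free and has $\bar u(q)\le h/2$. By \eqref{eq:young}, its partners satisfy $(1-C\eta)v\le q\cdot p\le\frac12(h+v)$. So $v\le2h$ and $q\cdot p\ge0$, and therefore $(q'-q)\cdot p\le\frac32h$ for all $q'\in\frac12K$. Let $z+\cE$ be the John ellipsoid of $\frac12K$, with $\cE$ centered at the origin. We have just shown that all partners of points in $z+\frac12\cE$ lie in $3h\cE^\circ$. Lemma~\ref{lem:plan} gives $|\cE|\le Ch^n|\cE^\circ|\le Ch^n/|\cE|$. Hence $|K|\le Ch^{n/2}$, and likewise $|K'|\le Ch^{n/2}$.

With \eqref{eq:polars} we get $|K^\circ|\le Ch^{-n/2}$, and so $|K||K^\circ|\le C$. By Lemma~\ref{lem:mahler}, $|K|\ge ch^{n/2}$, and there is a linear map $M$ with
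\[
 MD_c\subseteq K\subseteq MD_C,\qquad|\det M|=h^{n/2}.
\]
Put $M'=hM^{-T}$. Since $D_{cr_-}\subseteq K\subseteq\overline D_{r_+}$, the operator norms satisfy
\begin{equation}\label{eq:norms}
 |M|+|M'|\le Cr_+,\qquad|M^{-1}|\le C/r_- .
\end{equation}

\textbf{Step 3: Passage to the limit.} We rescale by $\xi=M^{-1}q$, $\zeta=M'^{-1}p$, $\hat u=u/h$ and $\hat v=v/h$, so that $\xi\cdot\zeta=q\cdot p/h$. By Step 2, the sets
\[
 \Big\{\frac{(\zeta(y),1)}{1+\hat v(y)}:y\in Q\Big\},\qquad\Big\{\frac{(\xi(x),1)}{1+\hat u(x)}:x\in P\Big\}
\]
are uniformly bounded in $\R^n\times[0,1]$. Along a subsequence, their closures converge in the Hausdorff distance to compact sets $\cA$ and $\cB$, both containing $(0,1)$. By \eqref{eq:young},
\begin{equation}\label{eq:pairing}
 \alpha\cdot\beta\le s(1-t)+t(1-s)\qquad\text{for }(\alpha,t)\in\cA,\ (\beta,s)\in\cB .
\end{equation}
Define closed convex functions with values in $[0,\infty]$ by
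\begin{align*}
 U(\xi)&=\inf\{a:\alpha\cdot\xi\le1-t+ta\text{ for all }(\alpha,t)\in\cA\},\\
 V(\zeta)&=\inf\{a:\beta\cdot\zeta\le1-s+sa\text{ for all }(\beta,s)\in\cB\}.
\end{align*}
They vanish at the origin and are finite near it. Let $\Omega$ be the interior of $\{U<\infty\}$, and put $U_\eta(\xi)=\bar u(M\xi)/h$ and $V_\eta(\zeta)=\bar v(M'\zeta)/h$.

Let $F\subseteq\Omega$ be compact, and let $\delta>0$ be so small that $(1+\delta)F\subseteq\Omega$. By Hausdorff convergence,
\[
 \xi\cdot\zeta(y)\le\frac{U((1+\delta)\xi)+\hat v(y)}{1+\delta}+o(1)\,(1+\hat v(y)),
\]
uniformly for $\xi\in F$ and $y\in Q$. By Step 1, the points of $F$ are eventually free, and $U_\eta(\xi)\le U((1+\delta)\xi)+o(1)$. Together with \eqref{eq:young}, the display also shows that $\hat v$, and hence $\zeta$, stays bounded at the partners of points of $F$.

If $\xi_\eta\to\xi$ in $F$ and $U_\eta(\xi_\eta)\to a$, then $(\xi,1)/(1+a)\in\cB$, and \eqref{eq:pairing} gives $U(\xi)\le a$. Since $\delta$ is arbitrary, $U_\eta\to U$ uniformly on $F$, and
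\begin{equation}\label{eq:graph}
 \frac{(\xi,1)}{1+U(\xi)}\in\cB\qquad\text{for all }\xi\in\Omega .
\end{equation}
Suppose in addition that partners of $\xi_\eta$ have coordinates $(\zeta_\eta,\hat v_\eta)\to(\zeta,a')$. Then $U(\xi)=\xi\cdot\zeta-a'$ by \eqref{eq:young}. Since $(\zeta,1)/(1+a')\in\cA$, the affine function $\xi'\mapsto\xi'\cdot\zeta-a'$ lies below $U$. Thus $\zeta\in\partial U(\xi)$.

By \eqref{eq:norms}, along a further subsequence $f_P(M\,\cdot)$ and $f_Q(M'\,\cdot)$ converge locally in the Lipschitz norm to positive constants. Let $\lambda$ be the ratio of the first constant to the second. Since $|\det M|=|\det M'|$, Lemma~\ref{lem:plan} yields
\[
 |\partial U(F)|\ge\lambda|F| .
\]
The same statements hold for $V$, with $\lambda^{-1}$ in place of $\lambda$.

\textbf{Step 4: The limit is smooth.} We claim that $V$ is the Legendre transform $U^*$. By \eqref{eq:graph}, $V(\zeta)\ge\xi\cdot\zeta-U(\xi)$ for all $\xi\in\Omega$, so $V\ge U^*$. Conversely, let $a=U^*(\zeta)<\infty$ and $(\beta,s)\in\cB$. If $s>0$, then \eqref{eq:pairing} gives $U(\beta/s)\le(1-s)/s$, and so $\beta\cdot\zeta\le1-s+sa$. If $s=0$, then \eqref{eq:pairing} gives $U(k\beta)\le k$ for all $k>0$. Hence $k\beta\cdot\zeta\le k+a$, and so $\beta\cdot\zeta\le1$. This proves $V(\zeta)\le a$.

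Lemma~\ref{lem:legendre} now shows that $U$ is smooth near the origin, with $\det D^2U=\lambda$.

\textbf{Step 5: Conclusion.} Let $Z=D^2U(0)^{-1/2}$. Replace $(M,M',h)$ by $(tMZ,tM'Z^{-1},t^2h)$, where $t>0$ is small but fixed along the sequence. Then $U$ and $V$ are as close to $\frac12|\cdot|^2$ in $C^2(D_5)$ as we wish. After multiplying $\pi$ by a constant, both rescaled marginal densities converge to $1$ in $C^{0,1}(D_4)$. By \eqref{eq:quartic} and \eqref{eq:norms}, the function $b_\eta(\xi,\zeta)=b(M\xi,M'\zeta)/h$ satisfies
\[
 \|b_\eta-\xi\cdot\zeta\|_{C^3(D_4\times D_4)}=O(r_+^4/h)=O(\eta).
\]
By Step 3, all points of $D_4$ are free on both sides, and they are close to their partners. On $D_4\times D_4$ we have $U_\eta+V_\eta\ge b_\eta$, with equality exactly at partners.

Let $\cC_1=\overline D_1$, and let $\cC_2$ be the compact set of its partners. Then $D_{1/3}\subseteq\cC_2\subseteq D_2$. Almost every point on either side has a unique partner. So by Lemma~\ref{lem:plan}, the partner map transports the density on $\cC_1$ to the density on $\cC_2$. The function $\sup_{\zeta\in D_3}(b_\eta(\cdot,\zeta)-V_\eta(\zeta))$ agrees with $U_\eta$ on $D_2$ and is close to $\frac12|\cdot|^2$ on $D_3$. Theorem~\ref{thm:DF} applies to it and gives $U_\eta\in C^{2,1/2}(D_{1/9})$. The same holds for $V_\eta$.

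Partners satisfy $\nabla\bar u=b_q$ and $\nabla\bar v=b_p$. So on $MD_{1/10}$ the partner $p$ is a smooth function of $(q,\nabla\bar u)$, and $q\mapsto p$ is a $C^1$ diffeomorphism onto its image. The matrix $D^2\bar u-b_{qq}=b_{qp}\,\partial p/\partial q$ is non-negative and invertible, and
\[
 \det(D^2\bar u-b_{qq})=|\det b_{qp}|\,\frac{f_P(q)}{f_Q(p)} .
\]
Since $\bar v(p)=b(q,p)-\bar u(q)$, the right side is a smooth function of $(q,\bar u,\nabla\bar u)$. The equation is elliptic at $\bar u$, so Schauder theory shows that $\bar u$ is smooth there. Then $\bar v$ is smooth on the image.

Thus $X(q,\bar u(q))$ is regular for all $q\in MD_{1/10}$. This set contains a ball of radius $c'\sqrt\eta\,\tau^{3/2}$ by \eqref{eq:norms}, where $c'>0$ is fixed along the sequence. If $n=1$, it contains a ball of radius $c'\sqrt\eta\,\tau$, because then $|M|=|\det M|$. Finally, by \eqref{eq:growth}, every point of $\partial P$ within distance $c\tau$ of $x_0$ has its partners in $\cV$, and so lies on the graph of $\bar u$. For small $\eta$ this contradicts the choice of the sequence.
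\end{proof}

\subsection{Size of the Singular Set}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Let $\Sigma=\Sigma_P\cup\Sigma_Q$. Statement (2) follows from the definition of regular points.

For (1), it suffices to consider $\Sigma_P$ and small $r$. Let $c$ be the constant of Proposition~\ref{prop:radius} for the ball $B_{R+1}(0)$. Define $\tau$ by $c\tau^{3/2}=3r$, or by $c\tau=3r$ if $d=2$. Let
\[
 F=\{x\in S_P:\theta(x)\ge\tau,\ \theta(T(x))\ge\tau\},\qquad W=\{0<\dist(\cdot,P)\le r\}\setminus F_r^+ .
\]
Proposition~\ref{prop:variation} gives $\sigma_P(F)\ge m-C\tau$. Together with Lemma~\ref{lem:collars}, it then gives
\[
 \int_Wf_1\le(mr+Cr^2)-\big(r(m-C\tau)-Cr^2\big)\le Cr\tau .
\]
Let $x\in\Sigma_P\cap B_R(0)$, and let $y$ be a partner of $x$. The ball $B_{r/2}(x+\frac r2(y-x))$ lies in $B_r(x)\cap B_1(y)$, so it avoids $P$. It also avoids $F_r^+$, since by Proposition~\ref{prop:radius} no point of $F$ is within distance $2r$ of $x$. Hence this ball lies in $W$. Points at mutual distance at least $2r$ give disjoint balls, and $f_1\ge c$ on $B_{R+1}(0)$. So any $2r$-separated subset of $\Sigma_P\cap B_R(0)$ has at most $Cr^{1-d}\tau$ points. This number is at most $Cr^{-(d-5/3)}$ in general, and at most $C$ if $d=2$, which proves (1).

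For (3), let $x$ be regular. By \eqref{eq:jacobian}, the map $(x',t)\mapsto x'+te(x')$ is a diffeomorphism near $(x,\frac12)$. Points with $t<\frac12$ are at distance less than $\eps=\frac12$ from $P$ and belong to $A$. Likewise, points with $t>\frac12$ belong to $A^c$. So near the midpoint, $\partial A$ is the smooth hypersurface $\{t=\frac12\}$.

For the Euclidean norm, the two touching balls give $|\kappa_j|\le1/\eps$. The maps $z\mapsto z\mp\eps\mathbf n$ are local diffeomorphisms from $\partial A$ to $\partial P$ and $\partial Q$, with Jacobians $\prod_j(1\mp\eps\kappa_j)$. So the inequality is strict, and \eqref{eq:EL} is the identity $T_\sharp\sigma_P=\sigma_Q$ written on $\partial A$.
\end{proof}

The following smooth version of the four-point example in \cite{BGM} shows that singularities do occur.

\begin{example}\label{ex:xor}
Take the Euclidean plane with $\eps=1$, $w=\frac12$ and $a=1.1$. Let $\rho_1$ and $\rho_0$ be equal mixtures of Gaussians with covariance $s^2I$, centered at $\pm(a,a)$ and at $\pm(a,-a)$ respectively. The adversarial risk of $\{x_1x_2>0\}$ tends to zero as $s\to0$. So for small $s$ and any minimizer, $P$ comes within $0.01$ of both centers of class $1$, and $Q$ comes within $0.01$ of both centers of class $0$.

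Every point of the closed unit disc is within $\sqrt{2a^2+1}<1.9$ of a center of each class. Hence this disc meets neither $P$ nor $Q$. Let $x$ be a point of $P$ nearest to the origin, so that $1<|x|<2$. If $x\notin\Sigma$, then $T(x)$ lies on the normal ray from $x$ through the origin. This gives $|T(x)|=2-|x|<1$, which is impossible. So every minimizer has a singular point.

For $d\ge3$, multiply both densities by a standard Gaussian in the other $d-2$ variables. The planar slices of a separated pair are separated, so by Fubini's theorem the cylinder over a planar minimizer is a minimizer. Its singular set contains $\{x\}\times\R^{d-2}$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

The description of adversarial training in \cite{GM,BGM} suggests a family of decision boundaries that starts at the Bayes classifier and obeys a curvature equation at every budget. Theorems~\ref{thm:path} and~\ref{thm:reg} establish this picture for all budgets, with two qualifications that the examples show to be necessary. The path may jump, but for almost every prior its length is locally finite, with a bound that does not involve the dimension. The robust regions may have singularities, but only on a set of dimension at most $d-\frac53$.

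Several questions remain. For $d\ge3$, the largest possible dimension of the singular set lies between $d-2$ and $d-\frac53$, and we have not determined it. Our estimate concerns $\partial P$ and $\partial Q$, and does not bound the set of midpoints of singular partners in $\partial A$. Theorem~\ref{thm:reg} also excludes $\ell^\infty$ attacks, for which a different notion of regularity is probably needed. Finally, both proofs rely on there being two classes, and it is open whether they have multiclass counterparts.

\appendix

\section{Technical Results}

Here $D_r$ is the Euclidean ball of radius $r$ around the origin of $\R^n$, and $K^\circ=\{p:p\cdot q\le1\text{ for all }q\in K\}$.

\begin{lemma}\label{lem:mahler}
Let $K\subseteq\R^n$ be a convex body with $0\in K$ and $|K||K^\circ|\le N$. There is an invertible linear map $M$ with $MD_c\subseteq K\subseteq MD_C$, where $c,C>0$ depend only on $n$ and $N$. In particular, $-K\subseteq(C/c)K$ and $|K||K^\circ|\ge(c/C)^n|D_1|^2$.
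\end{lemma}

\begin{proof}
The product $|K||K^\circ|$ is invariant under linear maps. By John's theorem we may assume that $z+\overline D_1\subseteq K\subseteq z+\overline D_n$. Since $0\in K$, we have $K\subseteq\overline D_{2n}$. So the convex set $K^\circ$ contains $D_{1/(2n)}$, and its volume is at most $N/|D_1|$. It follows that $K^\circ\subseteq D_{1/c}$, and hence $K\supseteq D_c$.
\end{proof}

\begin{lemma}\label{lem:legendre}
Let $U:\R^n\to(-\infty,\infty]$ be closed and convex. Suppose that the interiors $\Omega$ of $\{U<\infty\}$ and $\Omega^*$ of $\{U^*<\infty\}$ are non-empty, and that for some $\lambda>0$,
\[
 |\partial U(F)|\ge\lambda|F|,\qquad|\partial U^*(F')|\ge\lambda^{-1}|F'|
\]
for all compact sets $F\subseteq\Omega$ and $F'\subseteq\Omega^*$. Then $U$ is smooth in $\Omega$, and $\det D^2U=\lambda$.
\end{lemma}

\begin{proof}
Let $\zeta_1\in\partial U(\xi_1)$. After translating and subtracting an affine function, we may assume that $\xi_1=\zeta_1=0$ and $U(0)=U^*(0)=0$. Both functions are then non-negative. For $t>0$, the closed convex set $S=\{U\le t\}$ has non-empty interior. If $z+\cE\subseteq S$ is an ellipsoid with center $z$, then $\partial U(z+\frac12\cE)\subseteq2t\cE^\circ$, and so $|\cE|\le Ct^{n/2}$. Hence $S$ is bounded and $|S|\le Ct^{n/2}$. In the same way, $|\{U^*\le t\}|\le Ct^{n/2}$.

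Let $\zeta\in tS^\circ$. Then $\zeta\cdot\xi\le t$ on $S$. If $t<U(\xi)<\infty$, then $t\xi/U(\xi)\in S$, so $\zeta\cdot\xi\le U(\xi)$. Thus $tS^\circ\subseteq\{U^*\le t\}$, and $|S||S^\circ|\le C$ uniformly in $t$. By Lemma~\ref{lem:mahler}, $0\in\Omega$ and $-S\subseteq CS$. Letting $t\to0$, we find that the compact convex set $Z=\{U=0\}=\partial U^*(\zeta_1)$ satisfies $-Z\subseteq CZ$.

We may repeat this argument with $\xi_1$ an extreme point of $\partial U^*(\zeta_1)$. It then shows that this set is a single point. By symmetry, $\partial U$ is a homeomorphism from $\Omega$ onto $\Omega^*$, and the two hypotheses give $|\partial U(F)|=\lambda|F|$. So $U$ is a strictly convex Alexandrov solution of $\det D^2U=\lambda$ in $\Omega$. Such solutions are smooth; see \cite[Chapter~3]{Figalli}.
\end{proof}

The last statement is a special case of \cite[Theorems~4.3 and~5.3]{DF}, written for the cost $-b$.

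\begin{theorem}[De Philippis--Figalli]\label{thm:DF}
There is $\delta_0=\delta_0(n)>0$ with the following property. Let $\cC_1,\cC_2$ be closed sets with $D_{1/3}\subseteq\cC_1,\cC_2\subseteq D_3$. Let $U$ be a supremum of functions of the form $b(\cdot,\zeta)+\mathrm{const}$. Suppose that the points $\zeta$ for which such a function supports $U$ at some $\xi\in\cC_1$ lie in $D_3$, and that the resulting map $\xi\mapsto\zeta$, which is defined almost everywhere, transports $f1_{\cC_1}$ to $g1_{\cC_2}$. If
\[
 \|f-1\|_{C^{0,1}(D_3)}+\|g-1\|_{C^{0,1}(D_3)}+\|b-\xi\cdot\zeta\|_{C^3(D_3\times D_3)}+\big\|U-\tfrac12|\xi|^2\big\|_{C^0(D_3)}\le\delta_0,
\]
then $U\in C^{2,1/2}(D_{1/9})$.
\end{theorem}

\end{document}
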